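# A Nearly Sharp Lower Bound for Prescribed Over-Relaxation Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that the square root acceleration of successive over-relaxation (SOR) cannot be extended to all symmetric positive definite systems by any prescribed schedule of point relaxations with parameters in \([0,2]\). The schedule may be designed for the matrix, visit the unknowns in any order with any frequencies, and change its parameter at every step. For each \(\kappa\ge6\) we give a matrix of condition number at most \(\kappa\), with five nonzeros per row, on which every such schedule needs the work of \(\Omega(\kappa/\log^2\kappa)\) sweeps to halve every error. This is optimal apart from the logarithms. The matrix has size exponential in \(\kappa\). Some growth is unavoidable, since we also prove that every positive definite matrix of a fixed size has a schedule of length \(O(\sqrt\kappa)\).

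**1. Introduction.** Young [16] showed that on a consistently ordered positive definite system, over-relaxation reduces the number of sweeps from order \(\kappa\) to order \(\sqrt\kappa\), where \(\kappa\) is the condition number after diagonal scaling. No storage is needed beyond the iterate itself. It is natural to ask whether a better organised sequence of relaxations could do the same for every positive definite system.

Leland and Rollett [8] showed how much room there is for such a reorganisation. Their asynchronous over-relaxation (AOR) may use a new order in every sweep, and it converges whenever \(0<\omega<2\). Their estimate of the rate makes no use of the order and shows no acceleration. They regarded it as uninformative, and singled out acceleration under changing orders as a subject needing study.

We show that on general matrices an estimate of this kind is nearly the best possible. We allow much more than AOR does: there need be no sweeps at all, and only the total number of relaxations is charged. The main theorem has three restrictions. Each step changes one unknown using current data, its parameter lies in \([0,2]\), and the steps are prescribed before the right-hand side is seen.

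Section 2 proves this theorem. Section 3 treats the much easier case of complete sweeps, where the third restriction can be dropped. Section 4 shows that no family of examples of bounded size could prove the main theorem.

**2. Algorithm and convergence theory.** Let \(Ay=b\) be a real, symmetric, positive definite system of order \(n\), scaled to have unit diagonal. We write \(\langle x,y\rangle=x^TAy\), and \(\|\cdot\|\) for the corresponding vector and operator norms. Euclidean vector and operator norms are written \(|\cdot|\), and \(\delta_i\) is a coordinate vector. The letters \(c\) and \(C\) denote positive absolute constants.

To relax unknown \(i\) with parameter \(\omega\) is to set

\[ y_i\leftarrow y_i+\omega(b-Ay)_i. \tag{1}\]

This multiplies the error by \(I-\omega P_i\), where \(P_i=\delta_i\delta_i^TA\) is the \(A\)-orthogonal projection on \(\delta_i\). A *schedule* of length \(N\) is any sequence \((i_1,\omega_1),\dots,(i_N,\omega_N)\) with \(0\le\omega_t\le2\). It costs \(N/n\) sweeps, and its error matrix is

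\[ M=(I-\omega_NP_{i_N})\cdots(I-\omega_1P_{i_1}),\qquad \|M\|\le1. \tag{2}\]

Our unknowns sit on the edges of a cubic graph \(G\) with \(n\) edges and \(2n/3\) vertices. Orient the edges arbitrarily. Let \(U\) be the matrix whose column for edge \(i\) is \(u_i=(\delta_{\mathrm{head}}-\delta_{\mathrm{tail}})/\sqrt2\), and put

\[ A=\lambda I+(1-\lambda)U^TU,\qquad 0<\lambda\le\tfrac12. \tag{3}\]

This matrix has unit diagonal and five nonzeros per row. Its spectrum lies in \([\lambda,3]\), since \(UU^T\) is half the graph Laplacian. The eigenspace for \(\lambda\) is \(\ker U\), which has dimension \(k\ge n/3\). Let \(\Pi\) be the projection on this space. It is orthogonal in both inner products.

**Theorem 2.1.** *Suppose that \(G\) has no cycle shorter than \(1/\lambda\), and let \(A\) be given by (3). If a schedule has length*

\[ N\le N_0=\frac{c\,n}{\lambda\log^2(1/\lambda)}, \tag{4}\]

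*then the spectral radius of its error matrix exceeds \(1/2\). On the other hand, \(\lceil13/\lambda\rceil\) Gauss-Seidel sweeps, in arbitrary orders, give \(\|M\|\le1/2\).*

Erdős and Sachs [4] proved that there are cubic graphs with \(O(2^g)\) vertices and no cycle shorter than \(g\). We may therefore take \(n=O(2^{1/\lambda})\).

The plan is as follows. When \(\lambda=0\) and \(\omega=2\), a relaxation exchanges the two entries of \(Ue\) at the ends of an edge, where \(e\) is the error. We think of these entries as tokens moving on \(G\). To make rapid progress a token must cross an edge repeatedly in the same direction, which requires it to travel round a cycle. Ordinary perturbation theory in \(\lambda\) does not reach schedules as long as (4). We show that it fails only on a subspace of small dimension, and then take a trace.

**Proof.** We begin with the upper bound, following [8]. A Gauss-Seidel sweep shifts the error by \(s=-(I-L)^{-1}Ae\), where \(-L\) is the strictly lower triangle of \(A\) in the order of that sweep. It lowers \(\|e\|^2\) by \(|s|^2\). The absolute row and column sums of \(L\) are at most 2, so \(|I-L|\le3\) and

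\[ |s|^2\ge|Ae|^2/9\ge\lambda\|e\|^2/9. \]

Since \((1-\lambda/9)^{13/\lambda}<1/4\), the bound follows.

For the lower bound, suppose for now that every \(\omega_t=2\). If the initial error is \(e\) and step \(t\) adds \(s_t\delta_{i_t}\) to the error, then

\[ \tfrac12s_t+\sum_{\tau<t}A_{i_ti_\tau}s_\tau=-(Ae)_{i_t}. \tag{5}\]

For a symmetric matrix \(X\), let \(\operatorname{tri}X\) be its lower triangle with the diagonal halved. Let \(S\) be the \(n\times N\) matrix with columns \(\delta_{i_t}\). Its row \(\alpha_i^T\) indicates the steps at which edge \(i\) is relaxed. Define

\[ E=\operatorname{tri}(S^TS)=\sum_i\operatorname{tri}(\alpha_i\alpha_i^T),\qquad V=\operatorname{tri}(S^TU^TUS). \tag{6}\]

Then (5) reads \((\lambda E+(1-\lambda)V)s=-S^TAe\), and \(Me=e+Ss\). As \(A\Pi=\lambda\Pi\), we obtain

\[ (I-M)\Pi=F\Pi,\qquad F=\mu S(V+\mu E)^{-1}S^T,\qquad \mu=\frac{\lambda}{1-\lambda}\le2\lambda. \tag{7}\]

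Place a token on each vertex, and at step \(t\) exchange the tokens at the ends of edge \(i_t\). For token \(a\), define \(\chi_a\in\mathbb R^N\) as follows. The entry \(\chi_a(t)\) is \(1\) if the token moves from tail to head at step \(t\), is \(-1\) if it moves from head to tail, and is \(0\) if it stays put.

**Lemma 1.** *The inverse of \(V\) is*

\[ Y=2\sum_a\operatorname{tri}(\chi_a\chi_a^T). \tag{8}\]

**Proof.** The matrix \(I-2u_iu_i^T\) exchanges the ends of edge \(i\). Put \(g_0=I\) and \(g_t=(I-2u_{i_t}u_{i_t}^T)g_{t-1}\), so that \(g_t\delta_a\) gives the position of token \(a\) after step \(t\). The vector \(w_t=g_t^Tu_{i_t}\) has entries \(\chi_a(t)/\sqrt2\), and \(g_{t-1}^Tu_{i_t}=-w_t\).

Suppose \(Vs=f\). Set \(p_t=\sum_{\tau\le t}s_\tau u_{i_\tau}\) and \(q_t=g_t^Tp_t\). Row \(t\) of the system gives

\[ s_t=2f_t-2u_{i_t}^Tp_{t-1}=2f_t+2w_t^Tq_{t-1}. \]

Hence \(p_t=(I-2u_{i_t}u_{i_t}^T)p_{t-1}+2f_tu_{i_t}\), or equivalently \(q_t=q_{t-1}+2f_tw_t\). It follows that

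\[ s_t=2f_t+4\sum_{\tau<t}(w_t^Tw_\tau)f_\tau, \]

which is (8). \(\square\)

Some edges and tokens may be used very often, so we cut their histories into short pieces. Put \(K=\lceil1/\lambda\rceil\). Split the nonzero entries of each \(\alpha_i\) and each \(\chi_a\), in time order, into *runs* of \(K\) entries, the last possibly shorter. We regard a run as a vector in \(\mathbb R^N\).

Define \(\tilde E\) and \(\tilde Y\) by the sums in (6) and (8), taken over runs. They are lower triangular, with the same positive diagonals as \(E\) and \(Y\). Obtain \(\tilde S\) from \(S\) by keeping only the first run of each row, and set

\[ \tilde F=\mu\tilde S(\tilde Y^{-1}+\mu\tilde E)^{-1}\tilde S^T. \tag{9}\]

**Lemma 2.** *The rank of \(F-\tilde F\) is at most \(5\lambda N\).*

**Proof.** If \(z\) has successive runs \(z_1,\dots,z_r\), then

\[ \operatorname{tri}(zz^T)-\sum_j\operatorname{tri}(z_jz_j^T)=\sum_{j\ge2}z_j(z_1+\dots+z_{j-1})^T. \]

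The rank of this difference is at most \(r-1\), the number of cuts. The \(\alpha_i\) have \(N\) nonzero entries in all, and the \(\chi_a\) have \(2N\). Thus \(E-\tilde E\) and \(S-\tilde S\) have rank at most \(N/K\), and \(Y-\tilde Y\) has rank at most \(2N/K\).

Inverting two nonsingular matrices preserves the rank of their difference. The middle factors of \(F\) and \(\tilde F\) therefore differ by rank at most \(3N/K\), and the outer factors add at most \(2N/K\). \(\square\)

The next lemma is where the absence of short cycles is used. Put \(\ell=1+\lceil\log_2K\rceil\).

**Lemma 3.** *There are matrices \(Q\), \(J\) and \(\Gamma\) with*

\[ \tilde E=Q^TJQ,\qquad \tilde S=\Gamma Q,\qquad |J|\le\tfrac32,\qquad|\Gamma|\le1, \]

*such that the singular values of \(\Theta=Q\tilde YQ^T\) sum to at most \(6\ell^2N\).*

**Proof.** Divide the nonzero entries of a run \(z\) into an earlier and a later half, as evenly as possible, and repeat until single entries remain. Call all the vectors so obtained, including \(z\), its *segments*. Each entry lies in at most \(\ell\) segments. Any two entries are separated by exactly one division, so

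\[ \operatorname{tri}(zz^T)=\tfrac12\sum_{\text{single entries }v}vv^T+\sum_{\text{divisions}}v_{\text{later}}\,v_{\text{earlier}}^T. \tag{10}\]

Let the rows of \(Q\) be the segments of all edge runs. Then (10) gives \(\tilde E=Q^TJQ\). Here \(J\) is half a diagonal projection plus a zero-one matrix with at most one nonzero in each row and column, so \(|J|\le3/2\). The nonzero rows of \(\tilde S\) are distinct rows of \(Q\), which gives \(\Gamma\).

In the same way \(\tilde Y=2R^TJ'R\), where the rows of \(R\) are the segments of all token runs and \(|J'|\le3/2\). Thus

\[ \Theta=2X^TJ'X,\qquad X=RQ^T. \tag{11}\]

An entry of \(X\) is the signed number of crossings of one edge by one token during an interval of time. All these crossings belong to a single run of the token.

Within a run, successive crossings of an edge have opposite directions. Otherwise the token would return from one end of the edge to the other in at most \(K-2\) moves without using it, and \(G\) would have a cycle of length at most \(K-1<1/\lambda\). Every entry of \(X\) is therefore \(0\) or \(\pm1\).

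An entry vanishes unless its two segments share a step. Each step lies in at most \(\ell\) edge segments and \(2\ell\) token segments, so \(\operatorname{tr}X^TX\le2\ell^2N\). By (11), the singular values of \(\Theta\) sum to at most \(2|J'|\operatorname{tr}X^TX\le6\ell^2N\). \(\square\)

We can now estimate the trace, and at the same time return to general parameters.

**Lemma 4.** *For every schedule of length \(N\) and every \(0<\eta\le1/3\),*

\[ \operatorname{tr}\Pi(I-M)\le2\eta k+10\lambda N+24\lambda\ell^2N/\eta. \tag{12}\]

**Proof.** First let every \(\omega_t=2\). Put \(\Xi=\mu Q(\tilde Y^{-1}+\mu\tilde E)^{-1}Q^T\), so that \(\tilde F=\Gamma\Xi\Gamma^T\). The identity

\[ (\tilde Y^{-1}+\mu\tilde E)^{-1}=\tilde Y-\mu\tilde Y\tilde E(\tilde Y^{-1}+\mu\tilde E)^{-1} \]

gives \(\Xi=\mu\Theta(I-J\Xi)\).

By Lemma 3 and the singular value decomposition, \(\mu\Theta=\Theta_0+\Theta_1\), where \(|\Theta_0|\le\eta\) and \(\Theta_1\) has rank at most \(12\lambda\ell^2N/\eta\). Since \(|\Theta_0J|\le1/2\), we can write

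\[ \Xi=(I+\Theta_0J)^{-1}\Theta_0+(I+\Theta_0J)^{-1}\Theta_1(I-J\Xi). \tag{13}\]

The first term has Euclidean norm at most \(2\eta\). The rank of the second is at most that of \(\Theta_1\). Together with Lemma 2, this shows that at most

\[ r=5\lambda N+12\lambda\ell^2N/\eta \]

singular values of \(\Pi F\Pi\) exceed \(2\eta\).

By (7), \(\Pi F\Pi=\Pi(I-M)\Pi\). None of its singular values exceeds 2, because \(\|M\|\le1\) and the two norms are proportional on \(\ker U\). Its trace is therefore at most \(2\eta k+2r\), which is (12).

For general parameters we use

\[ I-\omega P_i=\left(1-\frac\omega2\right)I+\frac\omega2\,(I-2P_i). \]

Expanding (2) expresses \(M\) as a convex combination of error matrices of schedules with all parameters equal to 2 and length at most \(N\). The left side of (12) is affine in \(M\), so the bound persists. \(\square\)

Take \(\eta=10^{-4}\). Since \(k\ge n/3\) and \(\ell\le C\log(1/\lambda)\), a sufficiently small constant in (4) gives

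\[ \operatorname{tr}\Pi(I-M)\le k/2000. \tag{14}\]

It remains to pass from this trace to the spectral radius. Let \(x_1,\dots,x_k\) be an \(A\)-orthonormal basis of \(\ker U\). As \(\|M\|\le1\), we have

\[ \|(I-M)x_j\|^2\le2\langle x_j,(I-M)x_j\rangle. \]

By (14) and the Cauchy-Schwarz inequality, the mean of \(\|(I-M)x_j\|\) over \(j\) is less than \(1/30\).

Put \(B=(I-\tfrac{11}{12}M)^{-1}\). Then \(\|B\|\le12\). Also \(\langle x,Bx\rangle\ge0\) for all \(x\), as one sees by substituting \(x=B^{-1}y\). From \(B=12I-11B(I-M)\) we get

\[ \langle x_j,Bx_j\rangle\ge12-132\,\|(I-M)x_j\|. \]

Completing the \(x_j\) to an \(A\)-orthonormal basis of \(\mathbb R^n\) gives \(\operatorname{tr}B>7k>2n\). If the spectral radius of \(M\) were at most \(1/2\), every eigenvalue of \(B\) would have modulus at most 2. This is a contradiction. \(\square\)

The theorem also limits the asymptotic rate of a periodic method. If the period is \(p\le N_0\), apply it to \(\lfloor N_0/p\rfloor\) periods. The rate of convergence per \(n\) relaxations is then at most \(C\lambda\log^2(1/\lambda)\).

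For a given matrix, consider the least cost \(N/n\) of a schedule with \(\|M\|\le1/2\). Let \(\Phi(\kappa)\) be the supremum of this cost over positive definite matrices of all sizes with unit diagonal and condition number at most \(\kappa\).

**Corollary 2.2.** *For \(\kappa\ge6\),*

\[ c\,\kappa/\log^2\kappa\le\Phi(\kappa)\le C\kappa. \]

**Proof.** For the lower bound take \(\lambda=3/\kappa\). The upper bound is due to Oswald and Zhou [11, Theorem 4(b)]. If \(\Lambda\) is the largest eigenvalue, they give a fixed order in which \(j\) SOR sweeps multiply \(\|e\|^2\) by at most

\[ \left(1-\frac{\omega(2-\omega)\Lambda}{(1+C\omega\Lambda)^2\kappa}\right)^j. \]

Take \(\omega=1/\Lambda\). \(\square\)

Randomisation, averaging and a limited use of the data do not avoid the obstruction.

**Corollary 2.3.** *For the matrix of Theorem 2.1, let \(M\) be any convex combination of error matrices of schedules satisfying (4). Then its spectral radius exceeds \(1/2\). Moreover, if \(e\) is uniform on the \(A\)-unit sphere of \(\ker U\), then \(\|Me\|>1/2\) except with probability at most \(2\exp(-cn)\).*

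**Proof.** Both (14) and \(\|M\|\le1\) pass to convex combinations, and the last part of the proof used nothing else. The function \(\langle e,Me\rangle\) is 2-Lipschitz on the sphere, and its mean exceeds \(0.999\) by (14). Lévy's inequality [7] bounds the probability of a deviation \(t\) from the mean by \(2\exp(-ckt^2)\). \(\square\)

Thus any list of fewer than \(\tfrac12\exp(cn)\) such schedules has an initial error which none of them halves. A method which inspects the data and then chooses from the list still fails.

The same error matrices govern Adler's sampler [1] for the Gaussian law \(N(0,A^{-1})\). It performs (1) with \(b=0\) and adds independent Gaussian noise of variance \(\omega(2-\omega)\). The case \(\omega=1\) is the Gibbs sampler.

**Corollary 2.4.** *For the matrix of Theorem 2.1, start Adler's sampler in equilibrium. Use a schedule satisfying (4), possibly random but independent of the state and the noise. Then some linear statistic has correlation greater than \(0.999\) with its initial value.*

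**Proof.** If \(\|x\|=1\), the statistic \(\langle x,y\rangle\) has variance 1. The covariance of its initial and final values is \(\langle x,(\mathbb EM)x\rangle\). By (14), one of the \(x_j\) will do. \(\square\)

The effect of ordering has long been studied for special matrices. Kahan and Varga showed that when the off-diagonal entries are nonpositive, Young's gain survives in any fixed order (see [14]). For general matrices, Oswald [10] found examples on which a given order loses a logarithmic factor. Oswald and Zhou [11] removed this loss by reordering, and Corollary 2.2 shows that their dependence on \(\kappa\) is nearly optimal among all prescribed schedules.

Sun and Ye [13] proved lower bounds for fixed cyclic orders, and Xiao, Xiao and Sun [15] did so for two symmetrised orders. These results do not cover arbitrary schedules. Lower bounds for general matrix-vector algorithms on positive definite systems are of order \(\sqrt\kappa\) (see [3]), and so cannot separate relaxation from Chebyshev iteration. On the matrix (3), Chebyshev iteration is also prescribed in advance, and it needs only \(O(\lambda^{-1/2})\) matrix-vector products.

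Two ingredients of our proof are borrowed. The signed edge count of a walk on a tree has norm at most the square root of its length, an observation familiar from Haagerup's work on free groups [5]. The splitting (10) is the standard dyadic treatment of a triangular matrix [6].

**3. One step performance.** In the one step algorithm of [8], every unknown is relaxed once per sweep. A single bottleneck then suffices to prevent acceleration. This gives a lower bound with no logarithms, on a small matrix, even when orders and parameters are chosen with knowledge of the solution. The argument is the usual bottleneck estimate for Markov chains [9].

**Theorem 3.1.** *For arbitrarily large \(n\) there are an initial error and a positive definite matrix of order \(n\), with unit diagonal, at most five nonzeros per row and \(\kappa\le24(n+1)\), having the following property. No schedule which relaxes each unknown at most \(n/8\) times halves that error in the \(A\) norm.*

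**Proof.** Join the roots of two complete binary trees of equal height by an edge, the bridge. The resulting tree has \(m=n+1\) vertices. Define \(U\) as before and put \(A=U^TU\). This is positive definite because a tree has no cycles, and its eigenvalues are at most 3.

Give the bridge depth 0, the edges adjacent to it depth 1, and so on. Let \(o\) be one end of the bridge. The path from \(o\) to any vertex has at most one edge of each depth, and an edge of depth \(j\) lies on at most \(2^{-j}m\) of these paths. The Cauchy-Schwarz inequality with weights \(2^{j/2}\) gives, for any vector \(p\) on the vertices,

\[ \sum_x(p_x-p_o)^2\le4m\sum_{\text{edges }xy}(p_x-p_y)^2=8m\,|U^Tp|^2. \]

When \(p\) has mean zero, the left side is at least \(|p|^2\). The eigenvalues of \(A\) are therefore at least \(1/(8m)\), which proves the bound on \(\kappa\).

Let \(p^0\) equal \(1\) on one binary tree and \(-1\) on the other, and choose the initial error so that \(Ue=p^0\). We follow \(p=Ue\), for which \(|p|=\|e\|\). A relaxation replaces the values at the ends of an edge by convex combinations of them and preserves their sum. All values therefore stay in \([-1,1]\).

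The product \(p^Tp^0\) starts at \(m\). It changes only when the bridge is relaxed, and then by at most 4. After at most \(n/8\) such relaxations it exceeds \(m/2\), so \(|p|>|p^0|/2\). \(\square\)

The edges of this tree can be properly coloured with three colours. Young's acceleration for two colours thus has no general counterpart for three, whatever sequence of colours and parameters in \([0,2]\) is used.

This argument forces only \(n/8\) relaxations in total, so it says almost nothing about schedules which concentrate their work near the bridge. Theorem 2.1 is needed to rule out a remedy by unequal frequencies.

**4. Fixed size performance.** If the size of the system is held fixed, freedom of order does restore the square root.

**Theorem 4.1.** *Every real symmetric positive definite matrix of order \(n\), with unit diagonal and smallest eigenvalue \(\lambda\), has a schedule with parameters in \(\{1,2\}\) for which \(\|M\|\le1/2\) and*

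\[ N\le Cn^3\log^{3/2}(2n)\,\lambda^{-1/2}. \tag{15}\]

We use the random walk on reflections considered by Steinerberger [12], and shorten its paths by the Chebyshev argument behind the Carne-Varopoulos bound [2].

**Proof.** A *word* will mean a product of the reflections \(I-2P_i\). Words are \(A\)-isometries, and the inverse of a word is its reversal. Put \(\epsilon=1/(8\sqrt n)\).

**Lemma 5.** *If \(\|x\|=1\), there are an index \(i\) and a word \(W\) of length at most \(Cn\sqrt{\log(2n)/\lambda}\) with \(|\langle W\delta_i,x\rangle|\ge\epsilon\).*

**Proof.** Let \(\sigma\) be the uniform probability measure on the \(A\)-unit sphere. Let \(D\) be the set of points of the sphere within distance \(\epsilon\) of \(x\). The usual covering estimate gives \(\sigma(D)\ge(\epsilon/3)^n\).

Choose \(z_0\) uniformly in \(D\). At each step stay put with probability \(1/2\), and otherwise apply one of the \(n\) reflections chosen uniformly. Since \(\sum_iP_i=A\), the conditional mean of \(z_{t+1}\) is \(Hz_t\), where \(H=I-A/n\).

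Put \(\tau=\lceil n/\lambda\rceil\), and let \(\theta\) be the largest value of \(\mathbb E\langle\delta_i,z_t\rangle^2\) over all \(i\) and all \(t<\tau\). The martingale differences \(\xi_t=z_{t+1}-Hz_t\) satisfy

\[ \mathbb E\|H^j\xi_t\|^2\le\mathbb E\|H^j(z_{t+1}-z_t)\|^2\le\frac{2\theta}{n}\operatorname{tr}(AH^{2j}). \]

The eigenvalues of \(A\) lie in \([\lambda,n]\), so \(\sum_{j\ge0}\operatorname{tr}(AH^{2j})\le n^2\). Expanding \(z_\tau\) in terms of \(z_0\) and the \(\xi_t\) gives

\[ 1=\mathbb E\|z_\tau\|^2\le\exp(-2)+2\theta n. \]

Hence \(\theta>1/(4n)\). Fix \(i\) and \(t\) attaining \(\theta\), and put

\[ f(z)=\max\{\langle\delta_i,z\rangle^2-1/(8n),\,0\}. \]

Then \(0\le f\le1\) and \(\mathbb Ef(z_t)\ge1/(8n)\).

The transition operator \(\mathcal P\) of the walk is a self-adjoint contraction on \(L^2(\sigma)\). Suppose that no word of length at most \(d\) has the required property. Then \(|\langle\delta_i,Wz\rangle|\le2\epsilon\) for all such words and all \(z\in D\). Consequently \(\mathcal P^jf\) vanishes on \(D\) for \(j\le d\).

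Let \(Z\) be a sum of \(t\) independent random signs, and let \(T_j\) be the Chebyshev polynomials. Then \(\mathcal P^t=\mathbb E\,T_{|Z|}(\mathcal P)\), and each \(T_j(\mathcal P)\) is a contraction. Only the terms with \(|Z|>d\) contribute on \(D\), so

\[ \frac{\sigma(D)}{8n}\le\int_D\mathcal P^tf\,d\sigma\le2\exp\left(-\frac{d^2}{2\tau}\right)\sigma(D)^{1/2}. \]

This forces \(d^2\le C\tau n\log(2n)\). \(\square\)

We now build the schedule in stages, starting from \(M=I\). Adjoints are taken in the \(A\) inner product. At each stage let \(x\) be a leading unit eigenvector of \(MM^*\), and take \(W\) and \(i\) from Lemma 5. Multiply \(M\) on the left by \(W(I-P_i)W^{-1}\).

This is the projection which removes the component along \(v=W\delta_i\). It lowers \(\operatorname{tr}MM^*\) by

\[ \langle v,MM^*v\rangle\ge\frac{\epsilon^2}{n}\operatorname{tr}MM^*=\frac{\operatorname{tr}MM^*}{64n^2}. \]

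After \(\lceil64n^2\log(4n)\rceil\) stages the trace is at most \(1/4\), so \(\|M\|\le1/2\). Each stage consists of two words and one Gauss-Seidel step, which gives (15). \(\square\)

The power of \(\lambda\) in (15) cannot be improved. Start from a lowest eigenvector \(x\) with \(\|x\|=1\). A relaxation changes \(\langle x,e\rangle\) by at most \(2|(Ax)_i|\le2\sqrt\lambda\), so halving this error needs \(N\ge1/(4\sqrt\lambda)\).

The worst case cost of the best prescribed schedule therefore has exponent \(1/2\) in \(\kappa\) when the size is fixed, and exponent \(1\) when the size is unrestricted. We have not located the transition. In particular, we do not know whether Theorem 2.1 holds for matrices of size polynomial in \(\kappa\), or whether its logarithms can be removed. Our lower bounds do not cover block relaxation, stale data, parameters outside \([0,2]\), or methods which combine unequal frequencies with unrestricted use of the residuals.
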